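# Approximate Generalized Maximum Flows in Incremental and Decremental Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give deterministic approximation algorithms for the generalized maximum flow problem in networks that change over time. Let $m$ count the nodes, arcs and updates. The data and the inverses of the error parameters $\xi,\varepsilon$ are assumed to be quasi-polynomial in $m$, and arithmetic has unit cost. Our first algorithm handles arc insertions and increases of capacities, gains and excesses in a lossy network. It maintains a flow of value at least $(1-\xi)\mathrm{OPT}-\varepsilon$ in $m^{1+o(1)}\xi^{-1}$ total time. Our second algorithm handles deletions and decreases. It maintains the optimal value to the same accuracy in $m^{1+o(1)}\xi^{-3}$ total time. Both extend to arbitrary gains if conservation may be violated by a total of $\varepsilon$. For a fixed lossy network we obtain a $\xi$-optimal flow in $m^{1+o(1)}$ time.

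## 1 Introduction

This paper studies the *generalized maximum flow problem* in a network that is updated online. Each arc has a capacity and a gain, which multiplies the flow that crosses it. The aim is to deliver as much flow as possible to a sink. A network is *lossy* if no gain exceeds one. A flow is *$\xi$-optimal* if its value is at least $(1-\xi)\mathrm{OPT}$. In the bounds quoted next, the network has $n$ nodes and $m$ arcs, and $B$ bounds the numbers in the input.

Combinatorial algorithms for the problem exploit its relation to minimum cost flow with costs $-\log\gamma$, which goes back to Onaga [14] and Truemper [18]. The first polynomial ones are due to Goldberg, Plotkin and Tardos [8]. Tardos and Wayne [17] used gain-scaling to find a $\xi$-optimal flow in a lossy network in $\tilde O(m(m+n\log\log B)\log\xi^{-1})$ time, matching a bound of Radzik [15]. Végh [19] and Olver and Végh [13] later gave strongly polynomial exact algorithms.

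Interior-point methods give faster approximations. Up to logarithmic factors in the data and the accuracy, Daitch and Spielman [7] need $m^{3/2}$ time and Lee and Sidford [12] need $m\sqrt n$. The best published bound is $m+n^{3/2}$, due to Jiang, Kapralov, Li and Sidford [10]; see [11] for convex versions of the problem. These algorithms are randomized and have additive error. They return exactly feasible flows only in lossy networks. Flows without gains can be computed in almost-linear [5] and even near-linear [20] time.

Flows without gains can also be maintained under updates. Van den Brand, Liu and Sidford [3] showed that a potential reduction method can wait for new arcs. Chen, Kyng, Liu, Meierhans and Probst Gutenberg [4] reached almost-linear total time for insertions, and van den Brand et al. [2] did so for deletions. There are also partially dynamic algorithms for explicit packing and covering programs [1]. We know of no comparable result for general networks with gains. Running [10] after each of $m$ updates takes about $m^2+mn^{3/2}$ time.

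We strengthen the approximation theorem of Tardos and Wayne from one network to a whole online sequence of networks, and we reduce the total time to almost linear. From now on $m$ also counts nodes and updates, and $B$, $1/\xi$ and $1/\varepsilon$ are quasi-polynomial in $m$. For lossy networks we prove the following.

- Under insertions and increases, an explicit flow of value at least $(1-\xi)\mathrm{OPT}-\varepsilon$ can be maintained in $m^{1+o(1)}\xi^{-1}$ total time (Theorem 4). A single threshold on the value can be monitored to within $\varepsilon$ in $m^{1+o(1)}$ total time (Theorem 3).
- Under deletions and decreases, a number between $\mathrm{OPT}$ and $(1+\xi)\mathrm{OPT}+\varepsilon$ can be maintained in $m^{1+o(1)}\xi^{-3}$ total time (Theorem 5).
- Without updates, a $\xi$-optimal flow can be found in $m^{1+o(1)}$ time (Corollary 1).

The dynamic results also hold for arbitrary gains if a total deficit of $\varepsilon$ is allowed. Section 6 explains why the factor $\xi^{-1}$ and the term $\varepsilon$ are unlikely to be removable. We do not improve the time needed for an exact optimum.

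We use the data structures of [4] and [2], and our potential functions are adapted from [5, 3, 2]. Earlier work [7, 10] rescales the nodes so that the linear systems of a network with gains resemble those of an ordinary graph. Under updates such a scaling is too expensive to recompute. For insertions, we show that crude node prices suffice if flow is only sent along *short* walks. For deletions, we *tilt* the dual objective slightly, so that descent on the logarithms of the labels cannot stall.

## 2 Preliminaries

### 2.1 Generalized Networks and Flows

A network has nodes $V$, arcs $E$, a sink $t$, capacities $u_a\ge0$, gains $\gamma_a>0$ and initial excesses $b_v\ge0$, with $b_t=0$. Parallel arcs are allowed. For $f\in\mathbb R^E$ let

$$\partial f(v)=\sum_{a\text{ into }v}\gamma_af_a-\sum_{a\text{ out of }v}f_a,\qquad \mathrm{ex}_f(v)=b_v+\partial f(v).$$

The *value* of $f$ is $|f|=\mathrm{ex}_f(t)$, and its *deficit* is $\mathrm{def}(f)=\sum_{v\ne t}\max\{0,-\mathrm{ex}_f(v)\}$. A *pseudoflow* satisfies $0\le f\le u$. A *flow* is a pseudoflow with no deficit. We write $\mathrm{OPT}$ for the largest value of a flow, and $\mathrm{OPT}_\varepsilon$ for the largest value of a pseudoflow with deficit at most $\varepsilon$.

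### 2.2 Updates and Running Times

In an *incremental* network, an update inserts an arc or raises one capacity, gain or initial excess. In a *decremental* network, an update deletes an arc or lowers one of these numbers. Updates may depend on earlier answers of the algorithm.

Let $m$ be a known bound on the total number of nodes, initial arcs and updates. All gains, and all nonzero capacities and initial excesses, stay in $[1/B,B]$, where $B\ge2$. Hence no pseudoflow has value above $mB^2$. We assume $0<\xi,\varepsilon<1$ and

$$\Lambda:=\ln\frac{mB}{\xi\varepsilon}\le\log^{O(1)}m. \tag{1}$$

A parameter that does not occur in a statement is omitted from (1). Arithmetic operations, comparisons, $\exp$ and $\ln$ have unit cost, and we do not analyze rounding errors. The notation $\tilde O$ hides powers of $\log m$.

### 2.3 Dynamic Trees and Removing Deficits

Dynamic trees [16] support links, cuts, path sums, searches by prefix sum, path additions and path minima in logarithmic amortized time. They can also send flow along a path with gains and find its bottleneck [8]. The flow pending on a path segment is recorded as the signed amount entering its left end. It is passed to the right part of the segment after multiplication by the gain of the left part.

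**Lemma 1.** *Given a pseudoflow $f$ in a lossy network, we can find in $\tilde O(m)$ time a flow with acyclic support and value at least $|f|-\mathrm{def}(f)$.*

*Proof.* While the support contains a directed cycle, withdraw flow around it until an arc is empty, changing the excess of only one node. The cycle has gain at most one, so that excess does not fall. The procedure of [16] for making a flow acyclic does this with $O(m)$ tree operations.

Then scan the nodes in topological order, and reduce the outflow of each $v\ne t$ by its deficit. Each unit withdrawn takes at most one unit from later nodes. So $|f|-\mathrm{def}(f)$ never decreases. ∎

### 2.4 Minimum Ratio Cycles and Cuts

We use two deterministic data structures for undirected graphs with $O(m)$ nodes and edges. In both, lengths, weights and their inverses, and the magnitudes of the other inputs, must be at most $2^{\log^{O(1)}m}$. There is a quantity $\sigma=m^{o(1)}$, $\sigma\geq 1$, such that initialization takes $O(m\sigma)$ time and each operation takes $O(\sigma)$ amortized time. Rebuilding after every $m$ operations allows sequences of any length.

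**Theorem 1 (Chen et al. [4]).** *Let each edge have a length $l>0$ and a cost $c$ that changes sign with the direction of traversal. Under edge insertions and deletions one can maintain an explicit forest with the following properties.*

1. *Its nodes are copies of graph nodes. Each of its edges is a copy of a graph edge or joins two copies of one node. Each graph edge has at most $\sigma$ copies.*
2. *A query either correctly asserts that every cycle $C$ has $c(C)\ge-l(C)/20$, or returns a nonempty closed walk $W$ with $c(W)\le-l(W)/\sigma$. The walk is given as at most $\sigma$ forest paths and single edges.*

This is the minimum ratio cycle structure underlying the flow solver of [4]. We use its forest and its walks, and maintain the flow ourselves.

**Theorem 2 (van den Brand et al. [2]).** *Let a connected graph have edge weights $\mu$, node potentials $p$, and a node vector $g$ with sum zero. Put $\|x\|=\sum_{vw}\mu_{vw}|x_v-x_w|$, and fix $0<\eta<1$ with $1/\eta$ quasi-polynomial. One can insert and delete edges, move an amount of $g$ between two nodes, and read a potential. After each operation the structure holds an implicit vector $x$ and reports $\langle g,x\rangle$, where*

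$$\|x\|\le\eta,\qquad \langle g,x\rangle\le\frac\eta\sigma\,\min_{\|z\|=1}\langle g,z\rangle .$$

*A step replaces $p$ by $p+x$ and lists $O(\sigma)$ edges, amortized. The list includes every edge for which $\mu_{vw}(p_v-p_w)$ has changed by at least $\eta$ since the edge was inserted or last listed.*

This is the minimum ratio cut structure of [2], applied to the weights $\mu/\eta$.

## 3 Short Walks

In this section we reduce the search for an improving direction in a network with gains to the search for an ordinary cycle. The gains are arbitrary, and the network has no loops.

A *weighting* consists of node prices $\pi_v>0$, arc weights $\lambda_a>0$, and numbers $h_a$ with $|h_a|\le\lambda_a$. The *slope* and *norm* of a direction $\Delta\in\mathbb R^E$ are

$$S(\Delta)=\sum_ah_a\Delta_a-\sum_v\pi_v\,\partial\Delta(v),\qquad \|\Delta\|=\sum_a\lambda_a|\Delta_a|+\sum_v\pi_v|\partial\Delta(v)| .$$

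### 3.1 The Ordinary Graph

Let $\theta=1/(200\sigma)$. For an arc $a=(v,w)$ define its relabeled gain, length and cost by

$$\hat\gamma_a=\frac{\gamma_a\pi_w}{\pi_v},\qquad l_a=\frac{\lambda_a}{\pi_v},\qquad c_a=\frac{h_a}{\pi_v}-\ln\hat\gamma_a .$$

The arc is *short* if $l_a\le\theta$. It is *violated* if

$$d_a:=|\gamma_a\pi_w-\pi_v-h_a|>(\lambda_a+\theta\pi_v)/20 .$$

A short arc that is not violated satisfies $|\hat\gamma_a-1-h_a/\pi_v|\le\theta/10$ and $|\hat\gamma_a-1|\le1.1\theta$. Hence it has $|c_a|\le\theta$.

The *ordinary graph* $H$ consists of the short arcs and an extra node $o$. This node is joined to every other node by an edge of length $\theta$ and cost zero.

**Lemma 2.** *If no arc is violated and every cycle of $H$ has $c\ge-l/20$, then $S(\Delta)\ge-\|\Delta\|/4$ for all $\Delta$.*

*Proof.* The costs $c+l/20$, on both orientations of the edges, admit no negative cycle. So there are potentials $p$ with $p_o=0$, $|p_v|\le\theta/20$ for all $v$, and $|p_w-p_v-c_a|\le l_a/20$ for all short arcs. Put $y_v=\pi_ve^{p_v}$. Then $|y_v-\pi_v|\le\theta\pi_v/19$. We claim that every arc $a=(v,w)$ satisfies

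$$|\gamma_ay_w-y_v-h_a|\le\lambda_a/4. \tag{2}$$

If $a$ is short, then $X=\ln(\gamma_ay_w/y_v)$ is within $l_a/20$ of $h_a/\pi_v$. So $|X|\le1.05\,l_a\le1.05\,\theta$. Therefore $\gamma_ay_w-y_v=\pi_ve^{p_v}(e^X-1)$ is within $3\theta\lambda_a$ of $\pi_vX$, which gives (2).

If $a$ is not short, then $\theta\pi_v<\lambda_a$. So $d_a\le\lambda_a/10$ and $\gamma_a\pi_w\le\pi_v+1.1\lambda_a$. The left side of (2) is at most $\lambda_a/10+(\theta/19)(2\pi_v+1.1\lambda_a)\le\lambda_a/4$.

The lemma follows from (2) and the identity

$$S(\Delta)=\sum_{a=(v,w)}(h_a-\gamma_ay_w+y_v)\Delta_a+\sum_v(y_v-\pi_v)\,\partial\Delta(v).\qquad∎$$

### 3.2 Pushing Flow Along a Walk

A *push* along a walk in the network takes excess from its first node and carries it to its last node, respecting the gains. Flow rises on arcs traversed forward and falls on arcs traversed backward. No other excess changes.

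We assign *loads* to the arcs and end nodes of a push. Each load is an upper bound on the corresponding term of $\|\Delta\|$. Loads scale with the push.

**Lemma 3.** *Suppose we are given a violated arc, or no arc is violated and we are given a walk $W$ as in Theorem 1. With $\tilde O(\sigma)$ tree operations we can find a push $\Delta$ whose total load $N>0$ satisfies $S(\Delta)\le-4\theta^2N$.*

*Proof.* On a violated arc, push one unit in the direction that has slope $-d_a$. The total load is

$$N=\lambda_a+\pi_v+\gamma_a\pi_w\le2\lambda_a+2\pi_v+d_a\le41d_a/\theta .$$

This suffices because $\theta/41\ge4\theta^2$.

Now suppose that no arc is violated. Every edge of $H$ then has $l\le\theta$ and $|c|\le\theta$. We first find a walk $P$ that avoids $o$, has $l(P)\le3\theta$, and is of one of two types:

- (A) $c(P)\le-\theta/(4\sigma)$;
- (B) $P$ is closed and $c(P)\le-l(P)/\sigma$.

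If $l(W)<\theta$, then $W$ avoids $o$ and has type (B). Otherwise, while the walk is longer than $3\theta$, split it at the node nearest its midpoint and keep a part with $c\le-l/\sigma$. Both parts are longer than $\theta$ and shorter than two thirds of the whole. After $O(\log m)$ splits we have a walk with $\theta\le l\le3\theta$ and $c\le-\theta/\sigma$. It uses at most three edges at $o$, all of cost zero. Deleting them leaves at most four pieces, and one of these has type (A).

Next, if some prefix of $P$ has $|c|>\theta$, replace $P$ by the shortest such prefix, and reverse it if its cost is positive. The result has type (A). In all cases, every prefix of $P$ now has $|c|\le3\theta$.

Measure flow at a node in units of its price, and push one such unit from the start of $P$. The amount reaching the $i$th node is $e^{\Gamma_i}$, where $\Gamma_i$ is the signed sum of $\ln\hat\gamma_a$ over the prefix. Since $|h_a|/\pi_v\le l_a$, the number $\Gamma_i$ differs from minus the cost of the prefix by at most its length. Hence $|\Gamma_i|\le6\theta$ and $|e^{\Gamma_i}-1|\le7\theta$.

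A traversal of $a=(v,w)$ changes $f_a$ by $\pm e^{\Gamma_i}/\pi_v$, where $i$ is the position of $v$ in that traversal. We charge it the load $2l_a$. Let $\Gamma$ be the sum over all of $P$. Using $1-e^\Gamma\le-\Gamma$, we obtain

$$S(\Delta)=\sum\pm e^{\Gamma_i}\frac{h_a}{\pi_v}+1-e^\Gamma\le c(P)+7\theta\,l(P).$$

For type (A), the end nodes receive loads $1$ and $e^\Gamma$. So $N\le3$, while $S(\Delta)\le-50\theta^2+21\theta^2\le-4\theta^2N$.

For type (B), the single end node receives the load $|e^\Gamma-1|\le2(l(P)+|c(P)|)$. So $N\le6\sigma|c(P)|$, while $S(\Delta)\le c(P)/2\le-N/(12\sigma)\le-4\theta^2N$. ∎

## 4 Incremental Networks

We first give an algorithm that waits until the optimum reaches a threshold $F$, where $0<F\le4mB^2$. We then run it on a geometric sequence of thresholds.

### 4.1 Reduction to Insertions

Subdivide each arc $a$ into an arc of gain one and capacity $u_a$, followed by an arc of gain $\gamma_a$ and capacity $B$. A capacity increase inserts a parallel copy of the first arc, carrying the added capacity. A gain increase inserts a parallel copy of the second arc with the new gain. An increase of $b_v$ inserts a new node holding the added excess, joined to $v$ by an arc of gain one and capacity $B$.

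Next replace each node by a chain of copies. Consecutive copies are joined in both directions by arcs of gain one and capacity $mB^2$. The first copy keeps the initial excess, or the role of sink. Every arc end is attached to a new copy.

The new network has size $O(m)$, no loops, degrees at most five, and the same optimum. It is lossy if the original is. To map a pseudoflow back, give $a$ the total flow entering its subdivision node. A total deficit $d$ then becomes a deficit of at most $Bd$ and a loss of value of at most $Bd$.

After enlarging $B$ and shrinking $\varepsilon$ by factors polynomial in $mB$, we may therefore assume that degrees are bounded and that updates only insert nodes and arcs. The algorithm needs no lower bound on capacities or excesses.

### 4.2 Threshold Augmentation (TA)

Let $M=O(m)$ bound the number of nodes plus twice the number of arcs. Put

$$\delta=\frac{\varepsilon}{4MB},\qquad \phi(s)=\frac\delta s-\ln s,\qquad \eta=\theta^2 .$$

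Algorithm TA keeps a vector $f$, initially zero, for which the following *slacks* are positive: $f_a+\delta$ and $u_a+\delta-f_a$ for each arc, and $\mathrm{ex}_f(v)+\delta$ for each node $v\ne t$. A new arc starts with $f_a=0$. Thus an insertion changes no old slack, and each new slack is at least $\delta$. The potential is

$$\Phi(f)=8M\ln(F-|f|)+\sum_{\text{slacks }s}\phi(s).$$

The *true weighting* has $\pi_t=8M/(F-|f|)$ and $\pi_v=|\phi'(\mathrm{ex}_f(v)+\delta)|$ for $v\neq t$. On arcs it is

$$h_a=|\phi'(u_a+\delta-f_a)|-|\phi'(f_a+\delta)|,\qquad \lambda_a=|\phi'(u_a+\delta-f_a)|+|\phi'(f_a+\delta)| .$$

Its slope $S(\Delta)$ is the derivative of $\Phi$ in direction $\Delta$.

**Lemma 4.** *If $\mathrm{OPT}\ge F>|f|$, then some $\Delta\neq0$ has $S(\Delta)\le-\|\Delta\|/2$ in the true weighting.*

*Proof.* Let $f^*$ be an optimal flow and $\Delta=f^*-f$. The sink alone contributes at least $8M$ to $\|\Delta\|$. In $S(\Delta)+\|\Delta\|$, the terms of the sink and of the slacks that grow cancel.

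All slacks of $f^*$ are at least $\delta$. So a slack $s$ that shrinks has $s>\delta$, and it contributes at most $2s|\phi'(s)|\le4$. Hence $S(\Delta)+\|\Delta\|\le4M\le\|\Delta\|/2$. ∎

The algorithm applies Section 3 to a *stored weighting*, with slope $\tilde S$ and norm $\|\cdot\|_\sim$. To *refresh* an arc or node is to replace its stored numbers by the true ones. Section 4.3 shows how to maintain the following invariant.

> Between pushes, each arc and node has received load less than $\eta/6$ since its last refresh.

```
Input: incremental network G, threshold F, error parameter ε
Output: "OPT < F" after each update, until a pseudoflow is returned
  Initialize f ← 0
  loop
    while F − |f| > δ and (an arc is violated or Theorem 1 returns a walk) do
      Make the push of Lemma 3, scaled to total load η/6
      Refresh the arcs and nodes that are due
    end while
    if F − |f| ≤ δ then clip each f_a to [0, u_a] and return f
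    Report "OPT < F" and read the next update
  end loop
```
Figure 1: TA$(G,F,\varepsilon)$

At a refresh, the weight of an arc or node is at least the reciprocal of each of its slacks, and $\pi_t\ge1/(F-|f|)$. So at every point of a push, each slack, and also the gap $F-|f|$, is within a factor $1\pm\eta/3$ of its value at the last refresh. In particular it stays positive. Each $|\phi'(s)|$, and also $\pi_t$, is then within a factor $1\pm\eta$ of its stored value. For every $\Delta$ this gives

$$|S(\Delta)-\tilde S(\Delta)|\le\eta\|\Delta\|_\sim,\qquad \|\Delta\|\ge(1-\eta)\|\Delta\|_\sim. \tag{3}$$

**Lemma 5.** *Every report of TA is correct. The algorithm makes $O(M\Lambda/\eta^2)$ pushes, and all prices and arc weights lie between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$.*

*Proof.* When TA reports, Lemma 2 applies to the stored weighting. By (3), every $\Delta\ne0$ has $S(\Delta)\ge-(1/4+\eta)\|\Delta\|_\sim>-\|\Delta\|/2$. Lemma 4 gives $\mathrm{OPT}<F$.

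By Lemma 3 and (3), each push lowers $\Phi$ by at least $(4\eta-\eta)\eta/6=\eta^2/2$. The initial value of $\Phi$ and all increases caused by insertions add up to at most $O(M\Lambda)$. Every slack is at most $O(B^2)$, and the gap stays above $\delta/2$. Hence $\Phi\ge-O(M\Lambda)$, which bounds the number of pushes.

The same bounds show that $\delta/s\le O(M\Lambda)$ for each slack, and that $\ln(F-|f|)\le O(\Lambda)$. This gives the last claim. ∎

### 4.3 Maintaining the Flow

Node excesses and node loads are kept explicitly, since a push changes at most two of them. When the load of a node reaches $\eta/6$, we refresh it and its at most five arcs.

We keep the forest of Theorem 1 in dynamic trees. Each copy of an arc holds a pending flow and a pending load, and each arc also has an explicit flow and an explicit load. To *flush* a copy is to move its pending amounts to the explicit ones. A push adds to the pending amounts along forest paths, and to the explicit amounts on single edges.

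We flush a copy when its pending load reaches $\eta/(12\sigma)$, and also when it leaves the forest. A push charges every traversal the same multiple of $l_a$. So the copies that are due are found by path additions and path minima, with the limit of each copy divided by $l_a$.

We refresh an arc when its explicit load reaches $\eta/12$. To do so we flush all its copies, recompute its numbers, reset its load, test whether it is violated, and update $H$. An arc has at most $\sigma$ copies, so the invariant holds.

Each push creates total load $\eta/6$. It therefore causes, amortized, $O(1)$ refreshes and $O(\sigma)$ flushes of copies that reach their limit. A change to the forest causes a flush but creates no load. Thus there are $O(M\Lambda/\eta^2)$ updates of $H$, and the total time is $\tilde O(M\Lambda\sigma^{O(1)})=m^{1+o(1)}$.

**Theorem 3.** *Assume (1), and let $0<F\le4mB^2$. After each update of an incremental network, Algorithm TA either correctly reports that $\mathrm{OPT}<F$, or stops with a pseudoflow of value at least $F-\varepsilon$ and deficit at most $\varepsilon$. In a lossy network it can return a flow of value at least $F-\varepsilon$. The total time is $m^{1+o(1)}$.*

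*Proof.* Only the returned vector remains to be checked. Before clipping, its value is at least $F-\delta$, and every node other than $t$ has excess above $-\delta$. Clipping an arc changes the excesses by a total of at most $(1+B)\delta$. So the final deficit and the shortfall from $F$ are each at most $2MB\delta=\varepsilon/2$. In a lossy network, apply Lemma 1. ∎

### 4.4 Iterative Threshold Augmentation (ITA)

Algorithm ITA uses the thresholds $F_k=\varepsilon(1+\xi)^k$. It starts with $k=0$ and with the zero flow as its output. It runs TA with threshold $F_k$. When TA stops, its result becomes the output, and TA is restarted on the current network with $F_{k+1}$.

**Theorem 4.** *Assume (1). In an incremental lossy network, Algorithm ITA deterministically maintains an explicit flow of value at least $(1-\xi)\mathrm{OPT}-\varepsilon$ in $m^{1+o(1)}\xi^{-1}$ total time. For arbitrary gains the same holds with a pseudoflow of deficit at most $\varepsilon$ in place of the flow.*

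*Proof.* An update lowers no capacity and no excess of the output. So its deficit does not grow and its value does not fall.

Once an update has been processed, $\mathrm{OPT}<F_k$. If $k=0$, the zero flow is good enough. Otherwise the output has value at least $F_{k-1}-\varepsilon\ge(1-\xi)\mathrm{OPT}-\varepsilon$. Values are at most $mB^2$, so TA is run $O(\Lambda/\xi)$ times. ∎

For a fixed lossy network, relabeling removes the additive error.

**Corollary 1.** *Assume (1). A $\xi$-optimal flow in a lossy network can be found deterministically in $m^{1+o(1)}$ time.*

*Proof.* Use Dijkstra's algorithm to find the highest gain $y_v$ of a path of positive capacity from $v$ to $t$. Discard the nodes that have no such path. If no initial excess remains, the zero flow is optimal. Otherwise let $\bar y=\max\{y_v:b_v>0\}$, and multiply all amounts at $v$ by $y_v/\bar y$.

The relabeled network is lossy, and its initial excesses are at most $B$. Its optimum is at least $1/B$: in the original network we can send $1/B$ units along the best path from the node attaining $\bar y$. By Lemma 1 some optimal flow is acyclic. Such a flow sends nothing out of $t$, so it carries at most $mB$ on each arc. We cap the capacities at $mB$.

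Delete the arcs whose gain or capacity is below $\xi/(4m^2B^2)$, and the initial excesses below this number. By Lemma 1 the optimum falls by at most $\xi/(4B)$. The remaining data satisfy (1). Binary search on $F$, using Theorem 3 with $\varepsilon=\xi/(4B)$, loses at most another $2\varepsilon$. The total loss is below $\xi/B\le\xi\,\mathrm{OPT}$. ∎

## 5 Decremental Networks

A deletion can destroy a flow, but it preserves dual feasibility. We therefore work with labels. A deleted arc is treated as an arc of capacity zero.

### 5.1 The Dual Program

For labels $y\ge0$ with $y_t=1$, maximizing $\sum_vy_v\,\mathrm{ex}_f(v)$ over all pseudoflows gives

$$D(y)=\sum_vb_vy_v+\sum_{a=(v,w)}u_a\max\{0,\gamma_ay_w-y_v\}\ \ge\ \mathrm{OPT}.$$

Let $Y=mB^2/\varepsilon$. By the minimax theorem, the minimum of $D$ over $0\le y\le Y$ equals

$$Q=\max_{0\le f\le u}\bigl(|f|-Y\,\mathrm{def}(f)\bigr).$$

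Since $Q\ge0$, a maximizer has deficit at most $\varepsilon$. So $Q\le\mathrm{OPT}_\varepsilon$. In a lossy network $Q=\mathrm{OPT}$, by Lemma 1.

Put $U=4BY$. Introduce a label $y_a$ for each arc $a=(v,w)$, and set $b_a=0$. We impose the following $M=O(m)$ constraints. Each has the form $s_i=y_j-\gamma_iy_k>0$ and carries a coefficient $u_i\ge0$.

| Slack $s_i$ | Coefficient $u_i$ | One for each |
|---|---|---|
| $y_a-y_v$ | $u_a$ | arc |
| $y_a-\gamma_ay_w$ | $0$ | arc |
| $y_j-y_t/U$ | $b_j$ | label other than $y_t$ |
| $y_t-y_k/U$ | $0$ | label other than $y_t$ |

All labels then lie between $1/U$ and $U$. Let $L(y)=\sum_iu_is_i$.

**Lemma 6.** *Every $y$ that satisfies the constraints has $L(y)\ge\mathrm{OPT}-\varepsilon$. Some $y^\circ$ has all slacks at least $1/U$, all labels at most $U/2$, and $L(y^\circ)\le Q+\varepsilon$.*

*Proof.* The first claim holds because $L(y)\ge D(y)-mB/U$. For the second, let $y^*$ attain $Q$. Put $y^\circ_v=y^*_v+2/U$ for $v\ne t$, and $y^\circ_a=\max\{y^\circ_v,\gamma_ay^\circ_w\}+1/U$. The bounds on slacks and labels are immediate, and $L(y^\circ)\le D(y^*)+3mB^2/U\le Q+\varepsilon$. ∎

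### 5.2 Tilting the Objective

We move in the coordinates $p=\ln y$, in which $L$ is not convex. A large term of $L$ then limits how fast its labels may change, even when they must grow by a large factor. To compensate, we let each term push its own labels upward.

Assume $\xi\le1/10$. Let $\beta=\xi/(4\ln U)$, and define $\phi$ as before but with $\delta=U^{-3}$. For a scale $\tau>0$ put

$$T_i=\tau u_is_i\Bigl(\frac{U^2}{y_jy_k}\Bigr)^{\beta},\qquad T=\sum_iT_i,\qquad \Psi=\sum_i\bigl(T_i+\phi(s_i)-\ln y_j-\ln y_k\bigr).$$

Here and below, $j$ and $k$ index the two labels of constraint $i$. The tilting factor lies in $[1,e^\xi]$.

Write $q_i=1+\delta/s_i$ and $\omega_i=y_j/s_i\ge1$. Along a direction $x$ for $p$, with $x_t=0$, the derivative of $\ln s_i$ is $r_i=\omega_i(x_j-x_k)+x_k$. Hence

$$\langle\nabla\Psi,x\rangle=\sum_i\bigl[(T_i-q_i)r_i-(\beta T_i+1)(x_j+x_k)\bigr]. \tag{4}$$

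We measure directions by

$$\|x\|=\sum_i(T_i+q_i)\bigl(\omega_i|x_j-x_k|+|x_j-x_t|+|x_k-x_t|\bigr). \tag{5}$$

This is the norm of a weighted graph with at most three edges for each constraint.

**Lemma 7.** *If $(1-\xi)T\ge e^\xi\tau(Q+\varepsilon)+7M$, then some $x\ne0$ has $\langle\nabla\Psi,x\rangle\le-\beta\|x\|/3$.*

*Proof.* Take $x=y^\circ/y-1$. Let $\rho_i=s_i(y^\circ)/s_i$ and $Z_i=y_j^\circ/y_j+y_k^\circ/y_k$. Then $r_i=\rho_i-1$, $x_j+x_k=Z_i-2$, and $0<Z_i\le U^2$. The second factor of the $i$th term in (5) is at most $R_i:=\rho_i+2Z_i+5$. We claim that

$$q_i(\rho_i-1)+Z_i-2\ge q_iR_i/4-7 .$$

If $s_i\ge\delta$, this follows from $q_i\le2$. If $s_i<\delta$, then $\rho_i>U^2\ge\max\{Z_i,9\}$. So $R_i/4\le\rho_i-1$, and the claim follows again.

By Lemma 6 and the hypothesis, $\sum_iT_i\rho_i\le e^\xi\tau L(y^\circ)\le(1-\xi)T-7M$. Substituting in (4) and using $\xi\ge4\beta$ gives

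$$\begin{aligned}\langle\nabla\Psi,x\rangle&=\sum_iT_i\rho_i-(1-2\beta)T-\beta\sum_iT_iZ_i-\sum_i\bigl[q_i(\rho_i-1)+Z_i-2\bigr]\\&\le-2\beta T-\beta\sum_iT_iZ_i-\frac14\sum_iq_iR_i .\end{aligned}$$

This is negative, so $x\neq0$. On the other hand, $\|x\|\le6T+2\sum_iT_iZ_i+\sum_iq_iR_i$. Comparing the three terms proves the lemma. ∎

### 5.3 Tilted Relabeling (TR)

Algorithm TR gives stored versions of the graph (5) and the gradient (4) to the structure of Theorem 2. The number $\ln y_j$ is the potential of $j$ minus that of $t$. We take $\eta=\beta/(C\sigma)$ for a sufficiently large absolute constant $C$.

To *refresh* a constraint is to read its two labels, reinsert its edges with their true weights, and correct its terms in the gradient. We refresh it whenever one of its edges is listed or its data are updated. Let $\tilde T$ be the sum of the stored values of $T_i$.

```
Input: decremental network G, error parameters ξ, ε
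Output: an estimate A of OPT after each update
  Initialize y_v ← 1 for nodes, y_a ← 2B for arcs, τ ← 1/B²
  loop
    if the proposed step has ⟨g,x⟩ ≤ −ηβ/(4σ) then
      Take the step and refresh the constraints of the listed edges
    else if ξT̃ + ετ < 7M then
      τ ← 2τ and refresh all constraints
    else
      Report A = (1+ξ)T̃/τ + ε and read the next update
    end if
  end loop
```
Figure 2: TR$(G,\xi,\varepsilon)$

**Theorem 5.** *Assume (1). In a decremental network one can deterministically maintain a number $A$ with*

$$\mathrm{OPT}\le A\le(1+\xi)\mathrm{OPT}_\varepsilon+\varepsilon$$

*in $m^{1+o(1)}\xi^{-3}$ total time. In a lossy network $\mathrm{OPT}_\varepsilon$ can be replaced by $\mathrm{OPT}$.*

*Proof.* We first compare stored and true values. Since $T_i+q_i\ge1$, at every point of a step $p_j$ and $p_k$ are within $2\eta$ of their values at the last refresh of constraint $i$. Likewise $p_j-p_k$ has moved by at most $2\eta/\tilde\omega_i$, where $\tilde\omega_i$ is the stored value. So $1/\omega_i=1-\gamma_ie^{p_k-p_j}$ has moved by at most $3\eta/\tilde\omega_i$.

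It follows that $s_i$ stays positive, and that $s_i,\omega_i,q_i,T_i$ are within a factor $1\pm O(\eta)$ of their stored values. Hence the stored and true norms agree to within a factor $1\pm O(\eta)$, and so do $\tilde T$ and $T$. By (4), the stored and true derivatives along any $x$ differ by $O(\eta)\|x\|$. These implied constants do not depend on $C$.

Next we bound the running time. For large $C$, each step lowers $\Psi$ by at least $\eta\beta/(4\sigma)-O(\eta^2)\ge\eta^2$. An update does not raise $\Psi$, because it either lowers a coefficient or raises a slack whose coefficient is zero. There are $O(\Lambda)$ doublings of $\tau$, and each raises $\Psi$ by $T=O(M/\xi)$. Initially $\Psi\le O(M)$, and always $\Psi\ge-3M\ln U$. So the number of steps is

$$O\bigl(M\Lambda/(\xi\eta^2)\bigr)=m^{1+o(1)}\xi^{-3}.$$

The same bounds give $T_i+q_i=O(M\Lambda/\xi)$. Also $\omega_i\le Uq_i/\delta$. Thus the weights meet the requirements of Theorem 2. Each step takes $m^{o(1)}$ amortized time, and each doubling takes $m^{1+o(1)}$ time.

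Finally we check the reports. By Lemma 6, $A\ge T/\tau+\varepsilon\ge L(y)+\varepsilon\ge\mathrm{OPT}$. If the hypothesis of Lemma 7 held at a report, the stored instance would have a direction of ratio at most $-\beta/4$, and TR would take a step instead. Therefore

$$(1-\xi)T<e^\xi\tau(Q+\varepsilon)+7M\le e^\xi\tau(Q+\varepsilon)+\xi\tilde T+\varepsilon\tau .$$

This gives $A\le(1+O(\xi))Q+O(\varepsilon)$. Running TR with $\xi$ and $\varepsilon$ divided by a suitable constant, and using the bounds on $Q$ from Section 5.1, proves the theorem. ∎

## 6 Limits of the Approach

Two features of the dynamic bounds are forced, for word RAM algorithms, by the online matrix-vector conjecture [9].

The first is the factor $\xi^{-1}$ in Theorem 4. With unit gains, $\xi=1/(4n)$ and $\varepsilon=1/4$, the maintained value determines the size of a maximum matching in an incremental bipartite graph on $n$ nodes. A total time of $m^{1+o(1)}\xi^{c-1}$, for a constant $c>0$, would contradict Dahlgaard's conditional bound of $n^{1-o(1)}$ amortized time per insertion [6].

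The second is the additive error. Give every arc capacity one and gain $1/2$, and place one unit of excess at a node $s$. Then $\mathrm{OPT}=2^{-\mathrm{dist}(s,t)}$, so a purely relative error of $1/4$ determines the distance. Under the conjecture, maintaining this distance under insertions or under deletions takes $m^{3/2-o(1)}$ total time [9].

We leave open whether the factor $\xi^{-3}$ in Theorem 5 can be reduced to $\xi^{-1}$, and whether a flow can be maintained under deletions in almost-linear total time.
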